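# Occam Factor for Nested Exponential Families: When Is the Larger Model More Flexible?

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-evidence equals log-likelihood minus a penalty called flexibility. We ask whether a model is always at least as flexible as its linear submodels, under the matched empirical Bayesian conjugate priors of Pisano, Naiman and Priebe. For one-way layouts from a regular one-parameter exponential family we give a complete answer at every sample size and prior sample size. The ordering holds for the normal and gamma families. For every other family there are two models, one parameter apart and with identical fit, for which the evidence prefers the larger by a factor exponential in the dimension. Both behaviors occur in Gaussian variance structure selection. The diagonal model is more flexible than each of its proper linear submodels. So is the unrestricted model, in any dimension, once the sample size is at least twelve times the prior sample size. In a non-decomposable graphical model, however, the evidence can exponentially favor an edge whose estimated partial correlation is exactly zero.

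*Keywords:* Model selection, Bayesian evidence, flexibility, conjugate prior, log-concavity, Gaussian graphical model

## 1 Introduction

A penalized likelihood criterion implements Occam's razor by charging more for a larger model. If two nested models fit the data equally well, the smaller is then selected. For AIC and BIC this is true by construction, since their penalties are multiples of the number of parameters.

Bayesian evidence is widely held to apply the razor automatically (Jefferys and Berger, 1992; MacKay, 1992). Rougier and Priebe (2021) identified the penalty responsible by writing

$$\log E=\log L(\hat\theta)-\mathcal F,\qquad \mathcal F=\log\frac{\rho(\hat\theta\mid x)}{\rho(\hat\theta)},\tag{1}$$

where $\rho$ is the prior, $\hat\theta$ is the posterior mode, and $\mathcal F$ is the *flexibility*. Pisano, Naiman and Priebe (2021) developed (1) for linearly nested exponential families. They matched conjugate priors across the models, and showed that the flexibilities of models of ranks $k>\ell$ differ by $\frac{k-\ell}{2}\log n+O_p(1)$. For a fixed pair of models the razor therefore holds eventually.

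The evidence is recommended chiefly for samples too small for that approximation. In this article we ask whether the razor holds there. With unrelated priors on the two models it clearly need not. We use the empirical Bayesian priors of Pisano et al., which are matched and are centered at the data, so that a failure cannot be blamed on unequal prior sample sizes or on conflict between prior and data.

Other anomalies of Bayes factors with many parameters are known. Lockhart (2019) exhibits an exponential preference for a false null in a normal one-way layout. Wang, Pisano and Priebe (2023) find a value of the Erdős–Rényi parameter at which matched priors select the saturated random graph model. In both, the prior is fixed and the larger model fits better. Our question concerns the order of the penalties themselves. The closest positive result we know is the peakedness comparison of Kanter (1977), which applies to products of log-concave likelihoods symmetric about their maxima. Likelihoods for variances lack this symmetry.

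Section 2 formulates the question and settles it for one-way layouts. Section 3 treats linear structures for a Gaussian precision matrix, and Section 4 discusses what remains open. All proofs are in the Appendix.

### 1.1 Notation and Terminology

The sample size is an integer $n\ge1$, and the prior sample size is a real number $m>0$. The full model $F$ has rank $k$, the nested model $N$ has rank $\ell$ with $1\le \ell<k$, and $c=k-\ell$. Their maximized likelihood ratio is $\Lambda=L(\hat\theta_F)/L(\hat\theta_N)\ge1$.

Gamma distributions are parameterized by shape and rate. We write $\psi$ for the digamma function, $h$ for differential entropy, and $|K|$ for the determinant of a matrix $K$. Symmetric matrices carry the trace inner product.

## 2 Evidence and Flexibility Under Nesting

### 2.1 Centered Conjugate Priors for Linearly Nested Submodels

Let $F$ be a full-rank canonical exponential family with sufficient statistic $T$, log-partition function $A$, and open natural parameter space $\Theta$. A linear submodel $M$, possibly $F$ itself, restricts $\theta$ to a subspace $\mathcal U_M$ that meets $\Theta$. We always assume that the sample average $\bar T$ is interior to the convex support, so that each maximum likelihood estimate $\hat\theta_M$ exists.

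Give $F$ the conjugate prior proportional to $\exp\{\langle\tau,\theta\rangle-mA(\theta)\}$ (Diaconis and Ylvisaker, 1979), with $\tau=m\bar T$. The matched prior on $M$ is the restriction of this function to $\mathcal U_M$, renormalized. For Gaussian variance structures these are exactly the empirical Bayesian priors in Section 4 of Pisano et al. (2021). Each is proportional to $L^{m/n}$, as in O'Hagan (1995), and both the prior and the posterior have mode $\hat\theta_M$.

For $\theta\in\Theta\cap\mathcal U_M$ put

$$\varphi_M(\theta)=\frac1n\log\frac{L(\hat\theta_M)}{L(\theta)}=A(\theta)-A(\hat\theta_M)-\langle\dot A(\hat\theta_M),\theta-\hat\theta_M\rangle ,$$

where the second equality uses the likelihood equations. Let $Z_M(s)=\int e^{-s\varphi_M}$ and $\rho_{M,s}=e^{-s\varphi_M}/Z_M(s)$. The prior is $\rho_{M,m}$ and the posterior is $\rho_{M,m+n}$, so

$$\mathcal F_M=\log\frac{Z_M(m)}{Z_M(m+n)}=\int_m^{m+n}e_M(s)\,\frac{ds}{s},\qquad e_M(s):=\mathbb E_{\rho_{M,s}}[s\varphi_M].\tag{2}$$

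Thus $\mathcal F_M$ depends on the data only through $\hat\theta_M$. The quantity $2e_M(s)$ is a version, evaluated at the mode, of the effective number of parameters of Spiegelhalter et al. (2002).

By (1),

$$E_F/E_N=\Lambda\,e^{-(\mathcal F_F-\mathcal F_N)} .$$

We say that *the razor holds* if $\mathcal F_F\ge\mathcal F_N$. Equivalently, the Bayes factor for the larger model does not exceed the likelihood ratio.

Two elementary facts will be useful. First, convexity gives $\varphi_N(\hat\theta_N+\lambda u)\le\lambda\varphi_N(\hat\theta_N+u)$ for $0<\lambda<1$. Taking $\lambda=m/(m+n)$ and changing variables in (2) yields

$$0<\mathcal F_N\le\ell\log(1+n/m).\tag{3}$$

Second, suppose that $\hat\theta_F\in\mathcal U_N$, so that $\Lambda=1$. Let $Y$ be a linear map of $\theta$ onto $\mathbb R^c$ with kernel $\mathcal U_N$, and let $p_s$ be its density under $\rho_{F,s}$. Since $p_s(0)$ is a constant multiple of $Z_N(s)/Z_F(s)$, we obtain the Savage–Dickey ratio (Dickey, 1971)

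$$\frac{E_F}{E_N}=e^{-(\mathcal F_F-\mathcal F_N)}=\frac{p_m(0)}{p_{m+n}(0)} .\tag{4}$$

### 2.2 Flexibility for One-Way Layouts

Take a one-parameter exponential family with nondegenerate sufficient statistic $T$ and log-partition function $a$. Assume it is *regular*, meaning that its natural parameter space is open. We call it *normal* if $T$ is normally distributed. We call it *gamma with shape $\kappa$* if an affine function of $T$ has a gamma distribution with that shape.

A *one-way layout* has $k$ independent groups. Group $j$ contains $nw_j$ observations with parameter $\theta_j$, where $w_j$ is a positive integer. This amounts to $n$ observations from the family with $A(\theta)=\sum_jw_ja(\theta_j)$. Its linear submodels are the generalized linear models with canonical link.

**Theorem 2.1.** *Fix $m>0$, $n\ge1$ and a regular one-parameter exponential family.*

*(i) If the family is normal, then for every one-way layout $F$, every linear submodel $N$ and all data,*
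$$\mathcal F_F-\mathcal F_N=\tfrac c2\log(1+n/m).$$

*(ii) If the family is gamma with shape $\kappa$, then for every such $F$, $N$ and data,*
$$\mathcal F_F-\mathcal F_N\ge c\,\big\{\omega(\kappa wm)-\omega(\kappa w(m+n))\big\}>0,$$
*where $w=\max_jw_j$ and $\omega(t)=(t+1)\log(1+1/t)$.*

*(iii) For any other family there is $\gamma>0$ with the following property. For all large $r$ there are a layout $F$ with $3r$ groups of bounded size, a submodel $N$ with $c=1$, and data such that*
$$\Lambda=1\qquad\text{and}\qquad E_F/E_N\ge e^{\gamma r}.$$

Part (i) is immediate and is included for comparison. Part (iii) covers Bernoulli, Poisson and negative binomial observations. Its exponential order cannot be improved, because (3) gives $E_F/E_N\le\Lambda(1+n/m)^\ell$.

The failure comes from the gap between the mean and the mode of a conjugate distribution. Such gaps accumulate over many groups, much as biases do in the problem of Neyman and Scott (1948). We construct a linear constraint along which they cancel under the prior but not under the posterior. For the normal family the gaps vanish. For the gamma family the data shrink all of them by the same factor $m/(m+n)$, so cancellation is preserved. The proof shows that no other family preserves it.

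**Remark.** Part (iii) also applies to a prior specified in advance. Fix $\tau$ at the value used in the construction. The best prior guess then lies in the smaller model and the data reproduce that guess exactly, yet the evidence overwhelmingly selects the larger model.

## 3 Flexibility for Gaussian Precision

Let $X_1,\dots,X_n$ be independent $N_d(0,K^{-1})$ vectors with $d\ge2$. A *linear structure* restricts the precision $K$ to a subspace of the symmetric matrices that contains a positive definite matrix. Following Pisano et al., models $C$, $D$ and $A$ denote the constant diagonal, diagonal and arbitrary structures. Their half-precision parameterization gives the same flexibilities, since (2) is invariant under linear reparameterization.

For a linear structure $M$ with estimate $\hat K$, the substitution $K\mapsto\hat K^{-1/2}K\hat K^{-1/2}$ carries $\mathcal U_M$ to a subspace containing $I$. On that subspace

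$$s\varphi_M(K)=t\,(\operatorname{tr}K-\log|K|-d),\qquad t=s/2.\tag{5}$$

The substitution preserves $C$, $D$ and $A$, so their flexibilities do not depend on the data. The results below require no closed form for the other structures.

### 3.1 Diagonal Precision (Models *C* and *D*)

**Theorem 3.1.** *For all $m$, $n$ and data, every linear structure $M$ of rank at least two satisfies $\mathcal F_M>\mathcal F_C$. Every linear structure $N\subsetneq D$ satisfies*
$$\mathcal F_D-\mathcal F_N\ge(d-\ell)\big\{\omega(m/2)-\omega((m+n)/2)\big\}>0 .$$

The second statement is Theorem 2.1(ii) with $\kappa=1/2$ and $w=1$. By rotation it extends to any structure of rank $\ell<d$ whose matrices commute. For example, when $d\ge3$ the flexibility of compound symmetry lies strictly between $\mathcal F_C$ and $\mathcal F_D$.

### 3.2 Arbitrary Positive Definite Precision (Model *A*)

Here $k=d(d+1)/2$, and existence of $\hat K_A$ requires $n\ge d$.

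**Theorem 3.2.** *For every proper linear structure $N$ and all data with nonsingular sample covariance,*
$$E_A/E_N<e^{c}\Lambda .$$
*Moreover $\mathcal F_A>\mathcal F_N$, that is $E_A/E_N<\Lambda$, under any one of the conditions*
$$\text{(a) } c=1,\qquad\text{(b) } \ell\le k/2,\qquad\text{(c) } n\ge12m,\qquad\text{(d) } d+1\ge6m.$$

Condition (c) does not involve the dimension, the submodel or the data. For the unit prior sample size $m=1$, condition (d) gives the razor at every admissible $n$ as soon as $d\ge5$. The proof uses the convolution property of the Wishart family to compare the entropies of projections of the prior and the posterior.

### 3.3 Graphical Precision

The graphical model of a graph $G$ sets $K_{uv}=0$ for distinct non-adjacent vertices $u,v$. Its conjugate prior is the $G$-Wishart distribution (Roverato, 2002).

Let $G_r$ consist of $r$ triangles, $r$ complete graphs on four vertices, and $r$ four-cycles, all sharing the edge $\{1,2\}$ and otherwise disjoint. It has $d=5r+2$ vertices. Let $F$ be its graphical model, and let $N$ be the model with the edge $\{1,2\}$ deleted.

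**Theorem 3.3.** *For every $m>0$ and $n\ge4$ there is $\gamma>0$ such that, for all large $r$, there are data for which $\hat K_F$ exists, $(\hat K_F)_{12}=0$, and*
$$E_F/E_N\ge e^{\gamma r}.$$

The two fitted distributions are identical, so AIC and BIC delete the edge. The evidence retains it. By Theorem 3.2(a), a single constraint can never have this effect when the larger model is $A$.

## 4 Discussion

Flexibility is an exact penalty, but it need not increase with the model. Among regular one-parameter families, its monotonicity from one-way layouts to their submodels characterizes the normal and gamma families. For Gaussian precision, the three structures studied by Pisano et al. behave well against general linear competitors, while two intermediate structures can be ordered the wrong way. A large Bayes factor for an edge of a non-decomposable graph therefore need not indicate any improvement in fit.

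Two limitations should be noted. First, our counterexamples concern particular data. By continuity, Theorem 3.3 persists, with $\Lambda$ arbitrarily close to one, on an open set of samples. We have not estimated the probability of that set. Second, Theorem 3.2 does not decide the razor for model $A$ when all four of its conditions fail. We conjecture that it holds there too, but have proved only that it cannot fail by more than a factor $e$ per deleted parameter.

## References

Bobkov, S. and M. Madiman (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* 57, 4940–4954.

Daniels, H. E. (1980). Exact saddlepoint approximations. *Biometrika* 67, 59–63.

Dembo, A., T. M. Cover, and J. A. Thomas (1991). Information theoretic inequalities. *IEEE Trans. Inform. Theory* 37, 1501–1518.

Diaconis, P. and D. Ylvisaker (1979). Conjugate priors for exponential families. *Ann. Statist.* 7, 269–281.

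Dickey, J. M. (1971). The weighted likelihood ratio, linear hypotheses on normal location parameters. *Ann. Math. Statist.* 42, 204–223.

Jefferys, W. H. and J. O. Berger (1992). Ockham's razor and Bayesian analysis. *American Scientist* 80, 64–72.

Kanter, M. (1977). Unimodality and dominance for symmetric random vectors. *Trans. Amer. Math. Soc.* 229, 65–85.

Karlin, S. and A. Novikoff (1963). Generalized convex inequalities. *Pacific J. Math.* 13, 1251–1279.

Lockhart, R. A. (2019). Bayes factors with (overly) informative priors. arXiv:1907.02473.

MacKay, D. J. C. (1992). Bayesian interpolation. *Neural Computation* 4, 415–447.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

O'Hagan, A. (1995). Fractional Bayes factors for model comparison. *J. R. Stat. Soc. B* 57, 99–138.

Pisano, Z. M., D. Q. Naiman, and C. E. Priebe (2021). Occam factor for Gaussian models with unknown variance structure. arXiv:2105.01566.

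Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Rougier, J. and C. E. Priebe (2021). The exact form of the "Ockham factor" in model selection. *Amer. Statist.* 75, 288–293.

Roverato, A. (2002). Hyper inverse Wishart distribution for non-decomposable graphs and its application to Bayesian inference for Gaussian graphical models. *Scand. J. Statist.* 29, 391–411.

Spiegelhalter, D. J., N. G. Best, B. P. Carlin, and A. van der Linde (2002). Bayesian measures of model complexity and fit. *J. R. Stat. Soc. B* 64, 583–639.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.* 15, 97–109.

Wang, T., Z. M. Pisano, and C. E. Priebe (2023). Occam factor for random graphs: Erdős–Rényi, independent edge, and rank-1 stochastic blockmodel. arXiv:2305.06465.

Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. *J. Appl. Probab.* 22, 619–633.

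Yu, Y. (2008). On an inequality of Karlin and Rinott concerning weighted sums of i.i.d. random variables. *Adv. Appl. Probab.* 40, 1223–1226.

## Appendix

### Preliminary Lemmata

We use the following standard facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). A log-concave density decays exponentially and is continuous on the interior of its support. If $Y\in\mathbb R^c$ has mean zero and log-concave density $q$, then

$$-h(Y)\le\log q(0)\le c-h(Y).\tag{6}$$

The left inequality is Jensen's, and the right follows from $h(Y)\le c-\log\sup q$ (Bobkov and Madiman, 2011). If $Y$ has covariance $\sigma^2I$, and its Fisher information matrix for location is at most $JI$, then

$$\tfrac c2\log(2\pi e/J)\le h(Y)\le\tfrac c2\log(2\pi e\sigma^2).\tag{7}$$

These are Stam's inequality and the Gaussian entropy bound (Dembo, Cover and Thomas, 1991). Each needs only its own hypothesis.

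The first lemma is a known comparison (Karlin and Novikoff, 1963; Whitt, 1985).

**Lemma 1.** *Let $t>0$. Let $X>0$ be constant or have density $x^tg(x)$ with $g$ log-concave, and let $G\sim\mathrm{Gamma}(t+1,t+1)$. Then $\mathbb Ef(X/\mathbb EX)\le\mathbb Ef(G)$ for every convex $f$ on $(0,\infty)$. In particular,*
$$1\le\mathbb EX\cdot\mathbb EX^{-1}\le1+1/t,\qquad\log\mathbb EX-\mathbb E\log X\le\log(t+1)-\psi(t+1).$$

*Proof.* The constant case is Jensen's inequality. Otherwise let $p$ and $q$ be the densities of $X/\mathbb EX$ and $G$, and suppose they differ. Since $\log(p/q)$ is concave, $\{p>q\}$ is an interval. Its endpoints lie in $(0,\infty)$, because a single crossing would contradict equality of the means. Let $l$ be the affine function that agrees with $f$ at these endpoints. Then $(f-l)(p-q)\le0$ and $\int l\,(p-q)=0$. ∎

**Lemma 2.** *Under each of two laws $P_0,P_1$, let $Y_r=\zeta+\xi_1+\dots+\xi_r$ have independent summands whose distributions do not depend on $r$. Suppose that $\zeta$ has a log-concave density, that the $\xi_i$ are identically distributed with moment generating function finite near zero, and that $Y_r$ has a log-concave density with $0$ interior to its support. Denote these last densities by $p^{(0)}_r$ and $p^{(1)}_r$. If*
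$$\mathbb E_0\zeta=\mathbb E_0\xi_1=0\quad\text{and}\quad\mathbb E_1\xi_1\ne0,$$
*then $p_r^{(0)}(0)/p_r^{(1)}(0)\ge e^{\gamma r}$ for some $\gamma>0$ and all large $r$.*

*Proof.* By (6) and (7), $p_r^{(0)}(0)\ge(2\pi e\operatorname{Var}_0Y_r)^{-1/2}$, which is of order $r^{-1/2}$.

By symmetry assume $\mathbb E_1\xi_1>0$. For small $\lambda>0$ we have $\mathbb E_1e^{-\lambda\xi_1}<1$, and the $P_1$-density of $\zeta$ is at most $Be^{\lambda x}$ for some $B$. Convolution gives $p_r^{(1)}(y)\le Be^{\lambda y}(\mathbb E_1e^{-\lambda\xi_1})^r$ for almost every $y$, and hence at $y=0$ by continuity. ∎

For the last lemma, take a regular one-parameter family with mean domain $\mathcal M$. Let $\theta(\mu)$ be the inverse of $a'$, and let $V(\mu)=a''(\theta(\mu))$ be the variance function, which determines the family. Let $b(s,\mu)$ be the mean of $\theta-\theta(\mu)$ under the density proportional to $e^{s(\mu\theta-a(\theta))}$. Let $\mathcal S$ be the set of pairs $(w,\mu)$ such that $w$ is a positive integer and $\mu\in\mathcal M$ is an average of $nw$ points in the support of $T$.

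**Lemma 3.** *Put $m'=m+n$. Suppose there are constants $\lambda_0,\lambda_1$ such that*
$$b(wm',\mu)=\lambda_0\theta(\mu)+\lambda_1b(wm,\mu)\quad\text{for all }(w,\mu)\in\mathcal S.\tag{8}$$
*Then the family is normal or gamma.*

*Proof.* We first derive a differential equation for $V$. Let
$$Z(s,\mu)=\int\exp\big\{s[\mu(\theta-\theta(\mu))-a(\theta)+a(\theta(\mu))]\big\}\,d\theta,$$
so that $\partial_\mu\log Z=s\,b(s,\mu)$. As $s\to\infty$, Laplace's method gives, locally uniformly in $\mu$,
$$\log Z=\frac12\log\frac{2\pi}{sV}+\frac Qs+O(s^{-2}),\qquad b=\frac{\beta_0}{s}+\frac{\beta_1}{s^2}+O(s^{-3}).$$
Here $\beta_0,\beta_1$ are continuous functions of $\mu$, and
$$Q=\frac{5(a''')^2}{24(a'')^3}-\frac{a''''}{8(a'')^2}=\frac{V'^2}{12V}-\frac{V''}8 .$$
Integrating the expansion of $sb$ in $\mu$ and comparing identifies $\beta_0=-V'/(2V)$ and $\beta_1=Q'$.

If $(w,\mu)\in\mathcal S$, then $(jw,\mu)\in\mathcal S$ for every positive integer $j$. Expanding (8) as $j\to\infty$ gives
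$$\Big(\frac1{m'}-\frac{\lambda_1}m\Big)\beta_0(\mu)=0,\qquad\Big(\frac1{m'^2}-\frac{\lambda_1}{m^2}\Big)\beta_1(\mu)=0 .$$
The means occurring in $\mathcal S$ include all rational convex combinations of support points that lie in $\mathcal M$. They are dense, so both identities hold throughout $\mathcal M$.

If $V$ is constant the family is normal, so assume it is not. Then $\beta_0\not\equiv0$, which forces $\lambda_1=m/m'$ and hence $\beta_1\equiv0$. Thus $Q$ is constant. This equation also arises in the work of Daniels (1980) on exact saddlepoint approximations; we solve it using regularity.

With $v=V^{1/3}$ we have $Q=-\frac38v^2v''$. Hence for some constants $g$ and $g_0$,
$$v''=-g/v^2,\qquad v'^2=g_0+2g/v .\tag{9}$$
Regularity implies that $a\to\infty$ at any finite endpoint of the parameter space. This has two consequences.

* A finite endpoint of $\mathcal M$ corresponds to an infinite value of $\theta$. Since $d\theta=d\mu/V$, we have $\liminf v=0$ there.
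* At an infinite endpoint of $\mathcal M$ we have $a\to\infty$. Since $da=\mu\,d\mu/V$, the function $v$ cannot be bounded below there by a positive multiple of $|\mu|$.

If $g=0$, then $v$ is affine and non-constant. It cannot vanish at two finite endpoints, so it grows linearly at an infinite one, which is impossible.

If $g<0$, then (9) bounds $v$ away from zero, so $\mathcal M=\mathbb R$. Being strictly convex, $v$ grows at least linearly at one end, which is again impossible.

So $g>0$ and $v$ is concave. Suppose $\mathcal M$ is unbounded, say to the right. Then $v'$ decreases to a nonnegative limit, which must be zero. Also $v\to\infty$, since otherwise $v''$ would stay below a negative constant. Hence $g_0=0$, and (9) shows that $v^{3/2}$ is affine. Thus $V=(\mu-\mu_0)^2/\kappa$, and the family is gamma.

Finally suppose $\mathcal M$ is bounded. Then $T$ is bounded, so $e^a$ is entire and $a''$ is meromorphic on $\mathbb C$. The function $v$ has an interior maximum $v_*$, so $g_0=-2g/v_*$. Put $u=-v'\sqrt{v_*/(2g)}$. By (9), $v=v_*/(1+u^2)$, and $du/d\theta=v^3\,du/d\mu$ is a positive multiple of $1/(1+u^2)$. Therefore, for some $\theta_0$ and $B>0$,
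$$a''\big(\theta_0+B(u+u^3/3)\big)=v_*^3\,(1+u^2)^{-3}.$$
This identity extends meromorphically to $u\in\mathbb C$. The polynomial $u+u^3/3$ has a simple critical point at $u=i$, so any pole of the left side there has even order. The right side has a pole of order three, a contradiction. ∎

### Proof of Theorem 2.1

*Part (i).* Each $\varphi_M$ is a positive definite quadratic form in $\theta-\hat\theta_M$. Thus $Z_M(s)\propto s^{-\dim\mathcal U_M/2}$, and (2) applies.

*Part (ii).* After a possible change of sign, $a(\theta)=\mu_0\theta-\kappa\log(\theta_*-\theta)$ up to a constant. Put
$$x_j=\frac{\theta_*-\theta_j}{\theta_*-\hat\theta_{N,j}},\qquad t_j=s\kappa w_j .$$
Under $\rho_{N,s}$ the vector $x$ lies in the positive part of an affine space $\mathbf 1+\mathcal U$ of dimension $\ell$. Its density there is proportional to $e^{-\Psi}$, where
$$\Psi=s\varphi_N=\sum_jt_j(x_j-1-\log x_j).$$
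This density remains log-concave after division by $x_j^{t_j}$. By Prékopa's theorem, Lemma 1 applies to $x_j$ with $t=t_j$. Define
$$M_j=\mathbb Ex_j,\qquad R_j=\mathbb Ex_j^{-1},\qquad r_j=M_jR_j,\qquad\Phi_j=\log M_j-\mathbb E\log x_j .$$

We integrate by parts within $\mathbf 1+\mathcal U$. There are no boundary terms, because the density vanishes on the boundary and decays exponentially. The integrands are integrable by Hölder's inequality, since Lemma 1 gives $\mathbb Ex_j^{-p}<\infty$ for $1<p<1+t_j$. The vector fields $M-\mathbf 1$ and $x-M$ take values in $\mathcal U$ and have divergences $0$ and $\ell$. Pairing them with $\nabla\Psi$ gives
$$\sum_jt_j(M_j-1)(R_j-1)=0,\qquad\sum_jt_j(r_j-1)=\ell.\tag{10}$$

Now $e_N(s)=\sum_jt_j(M_j-1-\log M_j+\Phi_j)$. Add to this the first sum in (10), and use
$$M_j-1-\log M_j+(M_j-1)(R_j-1)=(r_j-1-\log r_j)-(R_j-1-\log R_j).$$
The last bracket is nonnegative, so
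$$e_N(s)\le\sum_jt_j(r_j-1-\log r_j+\Phi_j).$$

Write $r_j=1+(1-\delta_j)/t_j$. Lemma 1 gives $0\le\delta_j\le1$, and (10) gives $\sum_j\delta_j=c$. Let $\chi(t)=1-t\log(1+1/t)$, which is positive and decreasing. Since $r-1-\log r$ is convex and vanishes at $r=1$,
$$t_j(r_j-1-\log r_j)\le(1-\delta_j)\chi(t_j).$$
Bounding $\Phi_j$ by Lemma 1, we obtain
$$e_N(s)\le\sum_j\Big[(1-\delta_j)\chi(t_j)+t_j\{\log(t_j+1)-\psi(t_j+1)\}\Big].$$

In the full model, normalized by its own estimate, the $x_j$ are independent $\mathrm{Gamma}(t_j+1,t_j)$ variables. Direct calculation shows that $e_F(s)$ is the last expression with every $\delta_j=0$. Hence
$$e_F(s)-e_N(s)\ge\sum_j\delta_j\chi(t_j)\ge c\,\chi(s\kappa w).$$
Since $\omega'(t)=-\chi(t)/t$, integration in (2) proves (ii).

*Part (iii).* Consider the vectors
$$\big(\theta(\mu),\ b(wm,\mu),\ b(w(m+n),\mu)\big)\in\mathbb R^3,\qquad(w,\mu)\in\mathcal S .$$
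Their span contains $(0,0,1)$. Otherwise a linear functional vanishing on the span but not at that point would give (8), contrary to Lemma 3. So $(0,0,1)$ is a combination, with coefficients $v_1,v_2,v_3$, of the vectors belonging to three pairs $(w_j,\mu_j)\in\mathcal S$.

Form a layout with groups $(i,j)$ for $i\le r$ and $j\le3$. Give group $(i,j)$ weight $w_j$ and observed average $\mu_j$. Put $\xi_i=\sum_jv_j\theta_{ij}$, and let $N$ be the hyperplane $\sum_i\xi_i=0$. Since $\sum_jv_j\theta(\mu_j)=0$, the estimate $\hat\theta_F$ lies in $N$ and $\Lambda=1$.

Under both the prior and the posterior of $F$, the $\xi_i$ are independent and identically distributed with log-concave densities. Their prior mean is $0$ and their posterior mean is $1$. Apply (4) and Lemma 2, with one of the $\xi_i$ serving as $\zeta$. ∎

### Proof of Theorem 3.1

Only the first statement remains. Let $M$ have rank $j$, and use (5). Write $K=yU$ with $y>0$ and $\operatorname{tr}U=d$, so that Lebesgue measure on the subspace is proportional to $y^{j-1}dy\,dU$. With $u=td$,
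$$s\varphi_M=u(y-1-\log y)-t\log|U| .$$
The last term is nonnegative by the arithmetic–geometric mean inequality, and $y\sim\mathrm{Gamma}(u+j,u)$. Hence
$$e_M(s)\ge j+u\{\log u-\psi(u+j)\}.$$
For $j=1$ the right side equals $e_C(s)$. Passing from $j$ to $j+1$ increases it by $1-u/(u+j)>0$. Now apply (2). ∎

### Proof of Theorem 3.2

The flexibility $\mathcal F_A$ does not depend on the data, and $\mathcal F_N$ depends only on $\hat K_N$. To compute their difference we may therefore assume that $\hat K_A=\hat K_N=I\in\mathcal U_N$.

Under $\rho_{A,s}$, the matrix $sK$ is Wishart with identity scale and $s+d+1$ degrees of freedom. Write $W_\nu$ for such a matrix with $\nu$ degrees of freedom. Let $Y_\nu$ be its orthogonal projection onto $\mathcal U_N^\perp$, with density $q_\nu$. Matrices in $\mathcal U_N^\perp$ have trace zero, so $Y_\nu$ has mean zero and covariance $2\nu I_c$. Its density is log-concave for $\nu>d+1$. From now on put $\nu=m+d+1$. By (4),
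$$\mathcal F_A-\mathcal F_N=c\log(1+n/m)+\log\frac{q_{\nu+n}(0)}{q_\nu(0)}.\tag{11}$$

*Condition (a).* Rotate so that the unit matrix spanning $\mathcal U_N^\perp$ is $\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Then $Y_\nu=\sum_j\lambda_j(W_\nu)_{jj}$, and these diagonal entries are independent $\chi^2_\nu$ variables. Under $\rho_{D,s}$ centered at $I$, the $sK_{jj}$ are independent $\chi^2_{s+2}$ variables.

Apply Theorem 2.1(ii) and (4) to the hyperplane $\sum_j\lambda_jK_{jj}=0$ of model $D$, with prior sample size $\nu-2$. This gives
$$\frac{q_{\nu+n}(0)}{q_\nu(0)}>\Big(1+\frac n{\nu-2}\Big)^{-1}.$$
Since $\nu-2>m$, (11) is positive.

*Condition (b).* The Wishart formulas for $\mathbb E\operatorname{tr}K$ and $\mathbb E\log|K|$ give, with $t=s/2$,
$$e_A(s)=k-t\sum_{j=0}^{d-1}\{\psi(t+1+j/2)-\log t\}.$$
We have $\psi(t+1)-\log t<1/(2t)$, and $\psi'<1/t$ on $[t+1,\infty)$. The $j$th summand is therefore less than $(j+1)/(2t)$, so $e_A(s)>k/2$. By (2) and (3), $\mathcal F_A>\frac k2\log(1+n/m)\ge\mathcal F_N$.

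*The general bound.* For a positive integer $j$, construct $W_{\nu+j}$ by adding to $W_\nu$ the outer products of $j$ independent standard normal vectors. For positive semidefinite $B$,
$$\mathbb E\big[W_\nu e^{-\operatorname{tr}BW_{\nu+j}}\big]=\nu(I+2B)^{-1}|I+2B|^{-(\nu+j)/2}=\frac{\nu}{\nu+j}\,\mathbb E\big[W_{\nu+j}e^{-\operatorname{tr}BW_{\nu+j}}\big].$$
By uniqueness of Laplace transforms, $\mathbb E[Y_\nu/\nu\mid W_{\nu+j}]=Y_{\nu+j}/(\nu+j)$.

We pass from this to entropy as in Yu (2008). Let $f$ be the density of $Y_\nu/\nu$. Gibbs' inequality, followed by Jensen's inequality for the convex function $-\log f$, gives
$$h\Big(\frac{Y_{\nu+j}}{\nu+j}\Big)\le-\mathbb E\log f\Big(\frac{Y_{\nu+j}}{\nu+j}\Big)\le h\Big(\frac{Y_\nu}\nu\Big).$$
Equivalently,
$$h(Y_{\nu+j})\le h(Y_\nu)+c\log(1+j/\nu).\tag{12}$$
By (6) and (11),
$$\mathcal F_A-\mathcal F_N\ge c\log(1+n/m)-c+h(Y_\nu)-h(Y_{\nu+n}).\tag{13}$$
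Using (12) with $j=n$,
$$\frac{\mathcal F_A-\mathcal F_N}c\ge\log\frac{1+n/m}{1+n/\nu}-1>-1.\tag{14}$$
This is the first assertion of the theorem.

Conditions (a) and (b) cover every submodel when $d=2$, so assume $d\ge3$ from here on.

*Condition (d).* Since $n\ge d$, the ratio inside the logarithm in (14) is
$$\frac\nu m\cdot\frac{m+n}{m+n+d+1}\ge7\cdot\frac d{2d+1}\ge3>e .$$

*Condition (c).* Let $s>2$ and $W=W_{s+d+1}$. The location score of $W$ in the direction of a traceless unit matrix $B$ is $\frac s2\operatorname{tr}(BW^{-1})$. The inverse Wishart covariances are (von Rosen, 1988)
$$\operatorname{Cov}\big((W^{-1})_{ij},(W^{-1})_{pq}\big)=\frac{2\delta_{ij}\delta_{pq}+s(\delta_{ip}\delta_{jq}+\delta_{iq}\delta_{jp})}{(s+1)s^2(s-2)} .$$
So the score has variance $J=s/\{2(s+1)(s-2)\}$. The score of a projection is a conditional expectation of the original score. Hence the Fisher information of $Y_{s+d+1}$ is at most $JI_c$.

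Take $s=m+3$, for which $(s+1)(s-2)/s\ge m+4/3$. By (7),
$$h(Y_{\nu+3})\ge\tfrac c2\log\{4\pi e(m+4/3)\},\qquad h(Y_{\nu+n})\le\tfrac c2\log\{4\pi e(\nu+n)\}.$$
Combining these with (13), and with (12) for $j=3$, yields
$$\frac{\mathcal F_A-\mathcal F_N}c\ge\log(1+n/m)-1-\frac12\log\frac{(1+3/\nu)^2(\nu+n)}{m+4/3}.\tag{15}$$

The lower bounds in (14) and (15) increase with $n$, regarded as a real variable. It suffices to show that one of them is positive at $n=12m$.

If $\nu\ge3.2m$, the ratio in (14) is at least $13/4.75>e$. Otherwise $m+4\le\nu<3.2m$, and
$$\frac{(1+3/\nu)^2(\nu+n)}{m+4/3}\le15.2\,\frac{m(m+7)^2}{(m+4)^2(m+4/3)}\le22.8<\frac{169}{e^2}.$$
The middle inequality is equivalent to $m^3-18m+64\ge0$, which holds for $m>0$ because the minimum is $64-12\sqrt6$. So (15) is positive. ∎

### Proof of Theorem 3.3

Let $S=n^{-1}\sum_iX_iX_i^\top$ and $t=s/2$. On the precision matrices of $G_r$ we have $\rho_{F,s}\propto|K|^te^{-t\operatorname{tr}SK}$, and we write $\mathbb E_t$ for its expectation. Only the entries of $S$ on the diagonal and on edges matter. We take $S_{uu}=1$ for all $u$, and $S_{12}=0$. Put $t_0=m/2$ and $t_1=(m+n)/2$.

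*Step 1: factorization.* Call each of the $3r$ subgraphs defining $G_r$ a *piece*. Let $e=\{1,2\}$. For a piece whose remaining vertices form the set $P$, put
$$\Xi_P=K_{eP}K_{PP}^{-1}K_{Pe},\qquad\xi_P=(\Xi_P)_{12},$$
and let $U=K_{ee}-\sum_P\Xi_P$.

Replacing $K_{ee}$ by $U$ has unit Jacobian. The matrix $K$ is positive definite exactly when $U$ and all $K_{PP}$ are. Moreover,
$$|K|=|U|\prod_P|K_{PP}|,\qquad\operatorname{tr}SK=\operatorname{tr}U+\sum_P\big\{\operatorname{tr}\Xi_P+2\operatorname{tr}S_{eP}K_{Pe}+\operatorname{tr}S_{PP}K_{PP}\big\}.$$
Thus $U$ and the pairs $(K_{eP},K_{PP})$ are independent, the density is maximized factor by factor, and
$$K_{12}=U_{12}+\sum_P\xi_P .$$

The matrix $U$ has density proportional to $|U|^te^{-t\operatorname{tr}U}$. Its mode is $I$, and $U_{12}$ is symmetric and log-concave. Let $\hat\xi_P$ be the value of $\xi_P$ at the mode. It follows that $\mathbb E_t\xi_P$ and $\hat\xi_P$ equal $\mathbb E_tK_{12}$ and $\hat K_{12}$ in the graphical model of that piece alone. In that model $|\xi_P|\le\operatorname{tr}K$, so $\xi_P$ has a finite moment generating function near zero. Define
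$$y_P(t)=t(\mathbb E_t\xi_P-\hat\xi_P).$$

*Step 2: complete pieces.* On a complete graph with $q$ vertices, $K$ is Wishart with mean $\{1+(q+1)/(2t)\}\hat K$. Hence $y_P(t)=2\hat\xi_P$ for a triangle, and $y_P(t)=\frac52\hat\xi_P$ for a complete graph on four vertices.

In either case $\hat\xi_P$ can be any real number. To see this, choose $u\in P$ and set $S_{1u}=\alpha$ and $S_{2u}=\pm\alpha$, with $2\alpha^2<1$ and all other off-diagonal entries zero. Then $\hat\xi_P=\pm\alpha^2/(1-2\alpha^2)$.

*Step 3: the four-cycle.* Label the cycle $1,u,v,2$, and set $S_{1u}=S_{uv}=S_{v2}=\epsilon$. For small $\epsilon$ the estimate exists and is analytic in $\epsilon$. The likelihood equations give $\hat K=I+O(\epsilon)$, and show that each of $\hat K_{1u},\hat K_{uv},\hat K_{v2}$ is $-\epsilon+O(\epsilon^2)$. Therefore
$$\hat\xi_P=-\frac{\hat K_{1u}\hat K_{uv}\hat K_{v2}}{|\hat K_{PP}|}=\epsilon^3+O(\epsilon^4).$$

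Let $\mathbb E^0$ denote expectation at $\epsilon=0$. That distribution is invariant under changing the sign of any one of the four variables. Hence $\mathbb E^0[K_{12}K_{1u}^iK_{uv}^jK_{v2}^l]$ vanishes unless $i,j,l$ are all odd. Expanding the factor $\exp\{-2t\epsilon(K_{1u}+K_{uv}+K_{v2})\}$ gives
$$\mathbb E_t\xi_P=-8t^3\epsilon^3\,\mathbb E^0[K_{12}K_{1u}K_{uv}K_{v2}]+O(\epsilon^4).\tag{16}$$

To evaluate this moment, let $R$ be the $2\times2$ matrix with entries $K_{ij}/\sqrt{K_{ii}K_{jj}}$ for $i\in\{1,v\}$ and $j\in\{2,u\}$. The Jacobian of this substitution is $\prod_iK_{ii}$. Under $\mathbb E^0$ the four $K_{ii}$ are therefore independent $\mathrm{Gamma}(t+2,t)$ variables. They are independent of $R$, which has density proportional to $|I-R^\top R|^t$ on the matrices of operator norm less than one.

Write the rows of $R$ as column vectors $x$ and $x'$, and substitute $x'=(I-xx^\top)^{1/2}z$. Then $x$ and $z$ are independent and rotation invariant on the unit disc, with
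$$\|x\|^2\sim\mathrm{Beta}(1,t+\tfrac32),\qquad\|z\|^2\sim\mathrm{Beta}(1,t+1).$$
It follows that
$$\mathbb E^0[x_1'x_2'\mid x]=-\frac{x_1x_2}{2t+4},\qquad\mathbb E^0[x_1^2x_2^2]=\frac18\,\mathbb E^0\|x\|^4=\frac1{(2t+5)(2t+7)} .$$
Consequently
$$\mathbb E^0[K_{12}K_{1u}K_{uv}K_{v2}]=-\Big(\frac{t+2}t\Big)^4\frac1{(2t+4)(2t+5)(2t+7)} .$$
Substituting in (16), we obtain
$$y_P(t)=\epsilon^3\Big\{\frac{4(t+2)^3}{(2t+5)(2t+7)}-t\Big\}+O(\epsilon^4)=\frac{\epsilon^3}4\Big\{\frac{27}{2t+7}-\frac1{2t+5}\Big\}+O(\epsilon^4).$$
The last expression in braces is strictly decreasing for $t>0$. We may therefore fix a small $\epsilon>0$ for which $y_P(t_0)\ne y_P(t_1)$. Denote the resulting quantities by $\hat\xi_\square$ and $y_\square$.

*Step 4: cancellation.* By Step 2, we can give the triangles and the complete four-vertex pieces modal values $x_3$ and $x_4$ that solve the nonsingular system
$$x_3+x_4=-\hat\xi_\square,\qquad2x_3+\tfrac52x_4=-y_\square(t_0).$$
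Group the pieces into $r$ blocks, each containing one piece of each kind. Let $\xi_i$ be the sum of the $\xi_P$ in block $i$. Each $\xi_i$ vanishes at the mode, so $(\hat K_F)_{12}=0$. Furthermore,
$$\mathbb E_t\xi_i=\frac{y_\square(t)-y_\square(t_0)}t ,$$
which is zero at $t_0$ and nonzero at $t_1$. The entry $K_{12}$ has a log-concave density, because $K$ does. Lemma 2 with $\zeta=U_{12}$, together with (4), gives $E_F/E_N\ge e^{\gamma r}$ for all large $r$.

*Step 5: the data.* On each piece, the prescribed entries of $S$ extend to a positive definite matrix of order at most four whose block on $e$ is $I_2$. Since $n\ge4$, each such matrix is the Gram matrix of vectors in $\mathbb R^n$. We may use the same two orthonormal vectors for vertices $1$ and $2$ in every piece. Multiply all the vectors by $\sqrt n$ and take them as the columns of the $n\times d$ data matrix. This realizes the prescribed entries. The estimate $\hat K_F$ exists because every factor in Step 1 attains its maximum. ∎
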